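# When is a fitted factor a real variable? Exact conditions for selecting impure measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Silva (2006) gave two configurations of impure measures whose covariances reveal a pair of latent variables in an otherwise unknown linear model. We replace these configurations by necessary and sufficient conditions. A one-factor model with correlated errors is guaranteed to describe a real variable if and only if the graph of its uncorrelated error pairs is connected, has every vertex in a triangle, and is not 3-colourable. Deciding this is coNP-complete. With two or more factors, cross-loadings allowed, we assume the corresponding connectivity and triangle conditions and show that one odd cycle per factor is necessary and sufficient. No measure has to be pure, and a latent variable can be certified even when no minor of the covariance matrix vanishes.

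## 1 CONTRIBUTION

A linear causal model attaches to each vertex $v$ of a directed acyclic graph (DAG) $G$ an equation

$$X_v=\sum_{u\to v}\beta_{uv}X_u+\epsilon_v, \tag{1}$$

where the errors are uncorrelated and have variances $\omega_v>0$. We know only the covariance matrix $\Sigma_S$ of a set $S$ of observed variables, the *measures*. The graph is unknown, and may contain any finite number of hidden variables in any position.

Suppose that a factor model reproduces $\Sigma_S$. Its measures may be *impure*: they may have correlated errors, or load on several factors. Before using this model for causal inference among the factors, we need two guarantees:

1. each factor is a variable of $G$;
2. the fitted covariances of the factors, with each other and with the measures, are the covariances of those variables.

Parameter identifiability does not provide them. It concerns uniqueness within the assumed model, and for correlated errors it is governed by odd cycles in the complement of the residual graph (Stanghellini, 1997; Vicard, 2000; Grzebyk et al., 2004; Stanghellini and Wermuth, 2005). For instance, take one factor with six measures placed on a ring, and let neighbours have correlated errors. This model is identifiable and testable, yet it can fit exactly when its factor does not exist. We will see that with seven measures on the ring this cannot happen.

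Silva et al. (2006) obtained guarantees of this kind from three pure measures per latent. Silva (2006, Lemmas 1–4) extended them to two configurations with two latents. One has a single correlated pair of errors, and the other a single cross-loading measure. Silva (2010) combined these configurations in an algorithm, which reports a latent only if it d-separates four measures from one another.

Further methods use tetrad constraints (Kummerfeld and Ramsey, 2016), general rank constraints (Huang et al., 2022; Dong et al., 2024) or scores (Ng et al., 2024). Some recover whole latent hierarchies, which we do not attempt, but their recovery theorems require pure children in the true graph. Dai et al. (2026) avoid structural assumptions by using non-Gaussian errors.

We use second moments only, and put no restriction on the true DAG. Theorem 1 determines exactly which one-factor models carry the two guarantees. Theorem 2 does so for a class of models with any number of factors, which contains both configurations of Silva (2006). Theorem 3 gives the causal consequences. Some of the certified models satisfy no rank constraint at all (Corollary 1), so no method based on rank tests can find their latent.

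Our starting tool is the factorization of a covariance at its choke points, which Sullivant (2008, Lemma 4.5) used to reprove the Tetrad Representation Theorem. The new step is to follow the parity of these factors across an entire measurement model.

## 2 MAIN RESULTS

We write $\sigma_{uv}$ and $\rho_{uv}$ for covariances and correlations in the true model. That model is always assumed *generic*: its parameters $\beta,\omega$ are algebraically independent over $\mathbb Q$. This takes the place of faithfulness, and excludes a set of Lebesgue measure zero.

A *pattern* consists of freely correlated factors $F_1,\dots,F_m$, a non-empty set of parent factors for each measure, and bi-directed edges between measures whose errors may be correlated. Its *clean graph* $K$ joins two measures when there is **no** bi-directed edge between them. The measures whose only parent is $F_a$ form the set $S_a$.

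A *fit* is a real matrix $\Lambda=(\lambda_{ia})$, with $\lambda_{ia}=0$ unless $F_a$ is a parent of $i$, together with a real symmetric matrix $\Phi=(\phi_{ab})$, such that

$$\sigma_{ij}=(\Lambda\Phi\Lambda^\top)_{ij}\neq0\qquad\text{for every edge } ij \text{ of } K. \tag{2}$$

We also require $\phi_{aa}\ne0$, and $\phi_{ab}^2\neq\phi_{aa}\phi_{bb}$ for $a\ne b$. The existence of a fit is a condition on $\Sigma_S$ alone. The fit is *proper* if $\Phi$ and $\Theta=\Sigma_S-\Lambda\Phi\Lambda^\top$ are positive definite.

A fit is *genuine* if $G$ has variables $T=(T_1,\dots,T_m)$ which, after a change of scale and sign, satisfy

$$\operatorname{Cov}(T)=\Phi,\qquad \operatorname{Cov}(X_S,T)=\Lambda\Phi .$$

The $T_a$ are then distinct, and $\Theta$ is the residual covariance of the regression of $X_S$ on $T$. Hence a genuine fit is proper exactly when all $T_a$ lie outside $S$.

A pattern is **sound** if every fit, in every generic true model, is genuine. Our positive results hold for all fits and our counterexamples are proper, so the criteria below are unchanged if only proper fits are allowed.

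Finally, $v$ is an *unconfounded effect* of $u\neq v$ if $u$ is an ancestor of $v$ and every collider-free path between them is directed from $u$ to $v$. All proofs are in the appendix.

### 2.1 Case 1: one factor

Let $w_i=\lambda_{i1}(\phi_{11}/\sigma_{ii})^{1/2}$ be the standardized loading of measure $i$, and let $\chi(K)$ be the chromatic number of $K$.

**Theorem 1** *A one-factor pattern is sound if and only if $K$ is connected, every measure lies in a triangle of $K$, and $\chi(K)\ge4$. More precisely, let $K$ be connected.*

- *(a) If $\chi(K)\geq4$, then for every fit there are a variable $T$ and a sign $\varepsilon$ such that $w_i=\varepsilon\rho_{iT}$ for all $i$ on some odd cycle of $K$, and for all $i$ that lie in a triangle. Each measure on that cycle is $T$ or an unconfounded effect of $T$.*
- *(b) If $\chi(K)\le3$, some generic model has a proper fit with $w_i\ne\pm\rho_{iT}$ for every measure $i$ and every variable $T$.*
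- *(c) If $i$ lies in no triangle, some generic model has a proper fit with $w_i\neq\pm\rho_{iT}$ for every variable $T$.*

The chromatic number thus decides whether the latent must exist, and the triangles decide which loadings can be trusted. The classical test on four pure measures (Silva et al., 2006, Lemma 9) is the case where $K$ is the complete graph on four vertices.

The failure in (b) occurs on a set of fitted parameters $(\Lambda,\Theta)$ of positive measure. For these values, the Gaussian factor model has the same observed distribution as a generic model without its factor, so no further test can distinguish them.

For the ring of six measures, $\chi(K)=3$. For the ring of seven, a colour class has at most two members, so $\chi(K)\ge4$. Here $K$ is connected and each $\{i,i+2,i+4\}$ is a triangle, so the pattern is sound, although no four of its measures form a pure submodel.

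**Corollary 1** *(a) Deciding whether a one-factor pattern is sound is coNP-complete.*

*(b) For every $n$ there is a sound one-factor pattern whose restrictions to at most $n$ measures are all unsound. It can be chosen so that, when each bi-directed edge is replaced by its own hidden common parent, the resulting generic model has no vanishing minor in $\Sigma_S$.*

In particular, there are infinitely many minimal sound patterns. No finite list of configurations contains them all.

### 2.2 Case 2: several factors

Let $K_a$ be the graph on $S$ formed by the edges of $K$ with at least one end in $S_a$. Call the pattern *covered* if, for every $a$, the graph $K_a$ is connected and each measure lies in one of its triangles. For one factor, these are the first two conditions of Theorem 1. Write $K[S_a]$ for the subgraph induced on $S_a$.

**Theorem 2** *A covered pattern with $m\ge2$ factors is sound if and only if every $K[S_a]$ contains an odd cycle. In that case the fit, if it exists, is unique up to the scale and sign of the factors.*

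With a second factor, the colouring obstruction disappears and the condition can be checked in polynomial time. The proof expresses the fit as a continuous function of $\Sigma_S$. Substituting a consistent estimate of $\Sigma_S$ therefore gives a consistent estimate of the correlations among the true latents.

As an example, let three items be recorded on $m\geq 2$ occasions, with one factor per occasion, and let all errors of the same item be correlated. The pattern is covered and each $K[S_a]$ is a triangle, so it is sound. Among any four measures, two have correlated errors, so none of these latents d-separates four measures from one another.

The same covariances also restrict the causal relations.

**Theorem 3** *Consider a proper genuine fit of a covered pattern with $m\geq 1$ factors.*

- *(a) Every vanishing partial correlation among the measures and factors of the fitted model is a d-separation in $G$, with $T_a$ in place of $F_a$.*
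- *(b) Call $i\in S_a$ exceptional if it is not an unconfounded effect of $T_a$. All exceptional measures belong to the same $S_a$, and no two are adjacent in $K$.*
- *(c) Suppose that no measure is an ancestor of any of $T_1,\dots,T_m$. Let $i\in S_a$ and $j\in S_b$, with $a\ne b$. Then neither is an ancestor of the other. If $\Theta_{ij}\neq0$, they have a common cause that reaches them by paths avoiding $T_a$ and $T_b$.*

To recover the configurations of Silva (2006), let $\mathcal T(A,B,C,D)$ mean $\sigma_{AB}\sigma_{CD}=\sigma_{AC}\sigma_{BD}=\sigma_{AD}\sigma_{BC}\ne0$. This says that the covariances of $D$ with $A,B,C$ are proportional to the loadings determined by that triple.

Lemma 1 of that paper assumes $\mathcal T$ for $ABCX$, $ABCY$, $AXYZ$ and $BXYZ$. These give (2) for the pattern with $S_1=\{A,B,C\}$, $S_2=\{X,Y,Z\}$ and the single edge $C\leftrightarrow Z$. The assumed failure of $\mathcal T(A,B,X,Y)$ gives $\phi_{12}^2\ne\phi_{11}\phi_{22}$. In the same way, the hypotheses of its Lemma 3, as restated by Silva (2010, Lemma 4), give a fit for two pure triples and a seventh measure that loads on both factors. Both patterns satisfy the conditions of Theorem 2.

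## 3 CONCLUSION

Whether a fitted factor must be a real variable can be read from the clean graph. The criteria also serve for selecting measures: one may keep any subset on which the pattern is sound and has a fit, whatever is true of the remaining measures.

The answer is complete for one factor. For several factors it is complete among covered patterns, and we leave the others open. The counterexample for Theorem 2 sets the cross-loadings on one factor to zero, so a weaker condition might suffice if those loadings are known to be non-zero. We have not studied the search over patterns or finite-sample testing.

## APPENDIX: PROOFS

By genericity, an equation between rational functions in $\mathbb Q(\beta,\omega)$ that holds at the true parameters holds identically. We can therefore use unique factorization in $\mathbb Q[\beta,\omega]$. Every vertex counts as its own ancestor and descendant, and $e_v$ denotes the unit vector of vertex $v$.

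### Chains

A *trek* between $i$ and $j$ is a pair of directed paths from a common source, the *$i$-side* ending at $i$ and the *$j$-side* ending at $j$. The sides may overlap or have length zero. Cutting both at their last shared vertex leaves a collider-free path. Let $t_{uv}$ be the sum, over directed paths from $u$ to $v$, of the products of their coefficients. Equation (1) gives the sum over treks

$$\sigma_{ij}=\sum_s\omega_s\,t_{si}\,t_{sj}. \tag{3}$$

Let $i\ne j$ and $\sigma_{ij}\neq0$. An *$i$-choke point* of this pair is a vertex on the $i$-side of every trek. List the $i$-choke points as $i=l_0,\dots,l_p$, each an ancestor of the previous one. List the $j$-choke points likewise as $j=r_0,\dots,r_q$. Considering a collider-free path shows that the lists are disjoint, except that possibly $l_p=r_q$. The *chain* $P_{ij}$ is

$$l_0\leftarrow\cdots\leftarrow l_p\leftrightarrow r_q\to\cdots\to r_0,$$

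with the step $\leftrightarrow$ omitted when $l_p=r_q$. Its vertices are distinct. The chain $P_{ii}$ has no steps.

We use two kinds of *links*, which need not be edges of $G$:

- a directed link $u\to v$, where $v$ is a proper descendant of $u$ and no third vertex lies on all directed paths from $u$ to $v$;
- a bi-directed link $u\leftrightarrow v$, where $u\ne v$, $\sigma_{uv}\ne0$, the only $u$-choke point is $u$, and the only $v$-choke point is $v$.

Links of different kinds are distinct even when they have the same ends.

The treks between $i$ and $j$ are obtained by choosing, independently, a trek between $l_p$ and $r_q$ and a directed path for each directed step of the chain. So every step is a link, since otherwise there would be another choke point. Moreover,

$$\sigma_{ij}=\sigma_{l_pr_q}\prod_{(u\to v)\in P_{ij}}t_{uv}. \tag{4}$$

We call $\sigma_{l_pr_q}$ the *core* of the pair. The independence of the choices gives two more facts.

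**(C1)** If $v$ is a $j$-choke point, the part of $P_{ij}$ from $i$ to $v$ is $P_{iv}$.

**(C2)** If $v$ is an $i$-choke point, that part is directed towards $i$, and its vertices are those on all directed paths from $v$ to $i$. It does not depend on $j$.

Also, $v$ is an unconfounded effect of $u$ exactly when $P_{uv}$ is directed from $u$ to $v$. Both statements say that $u$ is a $v$-choke point of the pair $u,v$.

Give links the weights $\pi(u\to v)=t_{uv}(\sigma_{uu}/\sigma_{vv})^{1/2}$ and $\pi(u\leftrightarrow v)=\rho_{uv}$. Equation (4) and part (i) of the next lemma are Sullivant's factorization, which we prove in the form we need.

**Lemma A**

- *(i) The polynomials $t_{uv}$ for directed links, $\sigma_{uv}$ for bi-directed links, and $\sigma_{vv}$ for vertices are irreducible. No two are proportional.*
- *(ii) We have $\rho_{ij}=\prod_{f\in P_{ij}}\pi(f)$. If $\prod_f\pi(f)^{n_f}=\pm1$ with integer exponents, then all $n_f=0$.*
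- *(iii) For each link $f$, the vertices of $G$ can be split into two classes such that, in every chain containing $f$, the vertices before $f$ lie in one class and those after $f$ lie in the other.*
- *(iv) The links common to $P_{ij}$ and $P_{ik}$ form an initial segment of both chains.*

**Proof:** (i) Assign degree $e_y-e_x$ to $\beta_{xy}$ and degree $2e_x$ to $\omega_x$. Then $t_{uv}$ is homogeneous of degree $e_v-e_u$, and $\sigma_{uv}$ of degree $e_u+e_v$. So no two of the polynomials are proportional.

Suppose that $u\to v$ is a link and $t_{uv}=gh$, with $g,h$ non-constant. Both factors are homogeneous. The total degree of $t_{uv}$ in the coefficients of the edges entering a given vertex is at most one. Hence those coefficients occur in at most one factor, and the same holds for the edges leaving a vertex.

Say that the edges leaving $u$ occur in $g$. Take a path from $u$ to $v$ with an edge occurring in $h$, and let $x$ be the tail of its first such edge. Then $x\ne u,v$, and $g$ involves edges entering $x$ but none leaving it. By homogeneity, every monomial of $g$ contains an edge entering $x$. So every path from $u$ to $v$ visits $x$, a contradiction.

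By (3), $\sigma_{uv}$ is linear in $\omega$. It is therefore irreducible if its coefficients $t_{su}t_{sv}$ have no common factor. For $u=v$, the coefficient of $\omega_v$ is $1$.

Now let $u\leftrightarrow v$ be a link. By what we have just proved, the irreducible factors of a non-zero $t_{su}$ are the $t_{xy}$ with $x,y$ consecutive among the vertices on all paths from $s$ to $u$. Suppose that some $t_{xy}$ divides all the coefficients. Let $s$ be the last common ancestor of $u$ and $v$ in a topological order, and say that $t_{xy}$ divides $t_{su}$. Then $y$ is an ancestor of $u$ that comes after $s$, so it is not an ancestor of $v$. Consequently $t_{xy}$ divides $t_{s'u}$ for every common ancestor $s'$. This makes $x\ne u$ a $u$-choke point, a contradiction.

(ii) The first claim is (4) after standardization. For the second, square the equation. The irreducible polynomial attached to $f$ in (i) has exponent $2n_f$, which must vanish.

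(iii) Write $f$ as $u\to v$ or $u\leftrightarrow v$, with the ends named so that $u$ is not a descendant of $v$. Take as classes the descendants of $v$ and the remaining vertices.

Let $f\in P_{ij}$, and assume by symmetry that $v$ is the end nearer to $j$. The vertices from $v$ to $j$ are descendants of $v$. Every other vertex of the chain is an ancestor of $i$ or a proper ancestor of $v$. It therefore suffices to show that $i$ is not a descendant of $v$. If it were, some trek between $i$ and $j$ would have source $v$. That trek would miss the choke point $u$.

(iv) Let $f$ be a common link, with $v$ as in (iii). If $i$ is a descendant of $v$, then $v$ is the end of $f$ nearer to $i$ in both chains, and (C2) applies. Otherwise $v$ is the farther end in both, and (C1) applies. In either case the chains agree up to and including $f$. $\square$

We say that $f$ *separates* two vertices if they lie in different classes of (iii). Since $f\in P_{ij}$ implies that $f$ separates $i$ from $j$, we obtain:

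**(C3)** No link belongs to the chains of all consecutive pairs around an odd cycle.

### Exponents and triangles

Let $H$ be a connected, non-bipartite graph on some vertices of $G$. Suppose that non-zero complex numbers $w_i$ satisfy $w_iw_j=\rho_{ij}$ on its edges.

Each $i$ lies on an odd closed walk, and $w_i^2$ is the alternating product of the correlations along that walk. By Lemma A(ii),

$$w_i^2=\prod_f\pi(f)^{2x_i(f)}$$

for a unique vector $x_i$ with entries in $\frac12\mathbb Z$. Identifying a set of links with its indicator vector, we have

$$x_i+x_j=P_{ij}\qquad\text{for every edge } ij \text{ of } H. \tag{5}$$

Hence the set $O$ of links where $x_i$ is not an integer does not depend on $i$.

**Lemma B** *If $H$ contains a triangle, there is a vertex $c$ of $G$ such that the following hold for every triangle $ijk$ of $H$.*

- *(i) The entries of $x_i$ are $\pm\frac12$ on $O$, and $0$ or $1$ elsewhere. If $O\ne\emptyset$, then $O$ meets $P_{ij}$ or $P_{ik}$.*
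- *(ii) If $x_i(f)=1$, then $f$ separates $i$ from $c$, and from both ends of every link $g$ with $x_i(g)=\frac12$.*
- *(iii) If $O=\emptyset$, then $w_i=\pm\rho_{ic}$.*
- *(iv) If $w_h=\rho_{hT}$ for some vertex $h$ of $H$ and some vertex $T$ of $G$, then $w_i=\rho_{iT}$.*

**Proof:** In a triangle $ijk$, call $P_{ij}\cap P_{ik}$ the *leg* of $i$. By Lemma A(iv), it runs from $i$ to a vertex $c_i$, which we call a *corner*. By (C3), the three legs share no links. So $P_{ij}$ consists of the leg of $i$, an *arc* $A_{ij}$ from $c_i$ to $c_j$, and the leg of $j$. Each link of an arc belongs to exactly one of the three chains. An arc is empty exactly when its two corners coincide.

Equation (5) gives

$$x_i=\tfrac12(P_{ij}+P_{ik}-P_{jk})=\operatorname{leg}(i)+\tfrac12(A_{ij}+A_{ik}-A_{jk}). \tag{6}$$

Thus $O$ is the union of the three arcs. If $A_{ij}$ and $A_{ik}$ are empty, the corners coincide and $A_{jk}$ is empty too. This proves (i).

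Let $\partial$ be the additive map that sends a link with ends $u,v$ to $e_u+e_v$ modulo 2. Then $\partial P_{ij}=e_i+e_j$ and $\partial O=0$. For each vertex $h$ of $H$, the vector $x_h-\frac12O$ is integral. Put

$$\tau_h=e_h+\partial\left(x_h-\tfrac12O\right)\pmod 2.$$

By (5), adjacent vertices have the same value, so there is one common value $\tau$. In any triangle, (6) gives $x_i-\frac12O=\operatorname{leg}(i)-A_{jk}$, and therefore

$$\tau=e_{c_i}+e_{c_j}+e_{c_k}\neq0.$$

Choose $c$ in the support of $\tau$. It is a corner of every triangle.

(ii) By (6), $f$ belongs to the leg of $i$. Each corner, and each link of $A_{ij}\cup A_{ik}$, comes after $f$ on $P_{ij}$ or on $P_{ik}$. Apply Lemma A(iii).

(iii) All three corners equal $c$. As $c$ lies on $P_{jk}$, one of the legs of $j$ and $k$ is empty or directed away from $c$. Say it is the leg of $j$. This leg is also the final part of $P_{ij}$, so $c$ is a $j$-choke point of the pair $i,j$. By (C1), the leg of $i$ is $P_{ic}$. Now (6) gives $w_i^2=\rho_{ic}^2$.

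(iv) Here $x_h=P_{hT}$, so $O=\emptyset$ and $\tau=e_T$. Thus $c=T$, and $w_i=\pm\rho_{iT}$ by (iii). The multiplicative group generated by the weights $\pi(f)$ contains $\rho_{iT}$ and $w_h$. Since $H$ is connected, it also contains $w_i$. By Lemma A(ii) it does not contain $-1$, so the sign is positive. $\square$

### A test for fits that are not genuine

All our counterexamples follow the same conventions. The measures have no children, and the parameters are positive and generic. Each bi-directed edge of the pattern is realized by a new parentless vertex with those two measures as its only children. This leaves the covariances on $K$ unchanged. The fit will not depend on the error variances of the measures, so taking these large makes $\Theta$ positive definite.

Suppose that $i\in S_a$ and that the fitted correlation of $i$ with $F_a$ equals $\pm\rho_{iT}$. Then

$$\lambda_{ia}^2\phi_{aa}=\sigma_{iT}^2/\sigma_{TT}. \tag{7}$$

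In each construction the left side is a non-zero element of $\mathbb Q(\beta,\omega)$. By Lemma A(i), equation (7) requires that exactly one irreducible polynomial occurs in it with odd exponent, namely $\sigma_{TT}$.

### One factor

**Theorem 1** *A one-factor pattern is sound if and only if $K$ is connected, every measure lies in a triangle, and $\chi(K)\ge4$. For connected $K$, statements (a)–(c) of Section 2.1 hold.*

**Proof:** (a) Put $z_i=w_i\sigma_{ii}^{1/2}$, a possibly complex number. Then $z_iz_j=\sigma_{ij}$ on the edges of $K$. So $z_i^2$ is an alternating product of covariances along an odd closed walk, with one more term in the numerator than in the denominator.

By (4) and Lemma A(i), each of these covariances has exactly one irreducible factor involving $\omega$, its core. Fix a measure $i_0$. The exponents of the cores in $z_{i_0}^2$ sum to $1$, so some core $\kappa$ has an odd exponent. Let $n_i$ be the exponent of $\kappa$ in $z_i^2$. On each edge $ij$,

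$$n_i+n_j=\begin{cases}2&\text{if }\kappa\text{ is the core of }i,j,\\0&\text{otherwise.}\end{cases}$$

Since $K$ is connected, every $n_i$ is odd.

Divide the measures according to whether $n_i\le-1$, $n_i=1$ or $n_i\ge3$. The first and third groups are independent sets, and no edge joins the second group to the third. Suppose that the second group induced a bipartite graph. We could then give it colours 1 and 2, give the third group colour 1, and give the first group colour 3. This contradicts $\chi(K)\ge4$.

So some odd cycle has $n_i=1$ throughout, and all its edges have core $\kappa$. By (C3), $\kappa$ does not come from a bi-directed link. Hence $\kappa=\sigma_{TT}$ for a vertex $T$.

For an edge $ij$ of the cycle, $P_{ij}$ consists of two parts directed away from $T$. By (C1), these are $P_{iT}$ and $P_{jT}$. Each measure on the cycle is therefore $T$ or an unconfounded effect of $T$, and $w_iw_j=\rho_{iT}\rho_{jT}$ along the cycle. Since the cycle is odd, the ratios $w_i/\rho_{iT}$ all equal the same $\varepsilon=\pm1$. Lemma B(iv), applied to $\varepsilon w$, extends the equality to every measure in a triangle.

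(b) We build on the familiar fact that a factor with three indicators imposes no equality constraint (Bollen, 1989). Fix a proper colouring of $K$ with colours from $\{1,2,3\}$. Take hidden variables $U_1,U_2,U_3$, and for each pair $p<q$ a parentless common parent $Q_{pq}$ of $U_p$ and $U_q$. The covariance $\eta_{pq}$ of $U_p$ and $U_q$ is $\omega_{Q_{pq}}$ times two coefficients.

Make each measure $i$ of colour $p$ a child of $U_p$, with coefficient $\mu_i$. Set

$$\phi_{11}=1,\qquad\lambda_{i1}=\mu_i\left(\eta_{pq}\eta_{pr}/\eta_{qr}\right)^{1/2},\qquad\{p,q,r\}=\{1,2,3\}.$$

An edge $ij$ of $K$ has two different colours $p,q$, so $\sigma_{ij}=\mu_i\mu_j\eta_{pq}=\lambda_{i1}\lambda_{j1}$. This is a fit. All three $\omega_{Q_{pq}}$ have odd exponent in each $\lambda_{i1}^2$, so (7) fails for every $i$ and $T$.

For the claim of positive measure in Section 2.1, vary only the $\mu_i$, one coefficient for each bi-directed edge, and the error variances of the measures. These determine, in turn, the loadings, the free off-diagonal entries of $\Theta$, and its diagonal. The map is triangular and is a diffeomorphism. The fit is proper on a non-empty open set of choices, almost all of which are generic.

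(c) Take parentless hidden variables $R,Q$ and a common child $U$, with coefficients $\alpha,\gamma$ respectively. Make $i$ a child of $Q$, its neighbours $j$ in $K$ children of $U$, and all other measures $k$ children of $R$. Denote these last coefficients by $\mu_i,\mu_j,\mu_k$. No two neighbours of $i$ are adjacent, so a fit is given by $\phi_{11}=1$ and

$$\lambda_{k1}=\mu_k\sqrt{\omega_R},\qquad \lambda_{j1}=\mu_j\alpha\sqrt{\omega_R},\qquad \lambda_{i1}=\frac{\mu_i\gamma\,\omega_Q}{\alpha\sqrt{\omega_R}}.$$

Equation (7) for $i$ would force $T=R$. But $\sigma_{iR}=0$.

Statements (a)–(c) prove the equivalence for connected $K$. If $K$ is disconnected, give each component its own parentless hidden parent $R$. Set $\phi_{11}=1$, and $\lambda_{i1}=\mu_i\sqrt{\omega_R}$ on that component. This is a fit, and (7) forces a different $T$ in each component. So the pattern is unsound. $\square$

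**Corollary 1** *(a) Soundness of one-factor patterns is coNP-complete. (b) For every $n$, some sound one-factor pattern has no sound restriction to at most $n$ measures, and its generic model has no vanishing minor in $\Sigma_S$.*

**Proof:** For a connected graph $K_0$, let $K_0^+$ be obtained by attaching to each vertex a triangle with two new vertices. By Theorem 1, the pattern with clean graph $K_0^+$ is sound exactly when $K_0$ is not 3-colourable.

(a) Theorem 1 places unsoundness in NP. Deciding 3-colourability is NP-complete (Garey et al., 1976), and remains so for connected graphs, since components can be joined by bridges. The map $K_0\mapsto K_0^+$ is the required reduction.

(b) There are graphs of arbitrarily large girth and chromatic number (Erdős, 1959). Take a connected $K_0$ with $\chi(K_0)\ge4$ and girth greater than $\max(n,4)$, and let $K=K_0^+$. In a subgraph on at most $n$ vertices, the only cycles are attached triangles. Such a subgraph is 3-colourable, so its pattern is unsound. Also, $K$ has no 4-cycle.

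We use the trek separation theorem (Sullivant et al., 2010, Theorem 2.8). It states that the generic rank of $\Sigma_{A,B}$ is the minimum of $|C_A|+|C_B|$ over pairs of vertex sets such that every trek between $A$ and $B$ meets $C_A$ on its $A$-side or $C_B$ on its $B$-side.

Suppose that $A,B\subseteq S$ have size $k$, and that such a pair has $|C_A|+|C_B|\le k-1$. Let $A'=A\setminus C_A$ and $B'=B\setminus C_B$ have sizes $s,t$, so that $1\le s,t\le k$. Treks of length zero show that $A'\cap B'=\emptyset$. The number of hidden vertices in $C_A\cup C_B$ is at most

$$k-1-(k-s)-(k-t)\le\min(s,t)-1.$$

These vertices include the factor, and a separate hidden parent for each pair in $A'\times B'$ that is not an edge of $K$. So there are at most $\min(s,t)-2$ such pairs. It follows that $t\ge2$ and that two members of $A'$ are adjacent to all of $B'$. This gives a 4-cycle, a contradiction. $\square$

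### Several factors

**Theorem 2** *A covered pattern with $m\ge2$ is sound if and only if every $K[S_a]$ contains an odd cycle. In that case the fit, if it exists, is unique up to scale and sign.*

**Proof:** Suppose first that every $K[S_a]$ contains an odd cycle, and take a fit. Choose complex numbers $s_a$ with $s_a^2=\phi_{aa}$, and put

$$w_j^a=\frac{(\Lambda\Phi)_{ja}}{s_a\sqrt{\sigma_{jj}}},\qquad\psi_{ab}=\frac{\phi_{ab}}{s_as_b}.$$

From (2) and the definition of $S_a$,

$$w_i^aw_j^a=\rho_{ij}\quad(ij\in K_a),\qquad w_i^b=\psi_{ab}w_i^a\quad(i\in S_a). \tag{8}$$

Since the pattern is covered, all $w_j^a$ are non-zero, and Lemma B applies to every measure in every $K_a$. Write $x_j^a$, $O_a$ and $c^a$ for the resulting objects.

Fix $a\ne b$. By (8), $\psi_{ab}^2=\prod_f\pi(f)^{2y(f)}$ for a vector $y$ that satisfies

$$x_i^b=x_i^a+y\quad(i\in S_a),\qquad x_k^a=x_k^b+y\quad(k\in S_b). \tag{9}$$

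We have $y\neq0$, because $\psi_{ab}^2\ne1$.

Let $f\in O_a$, and take an odd cycle in $K[S_a]$. The values $x_i^a(f)$ on it are $\pm\frac12$. By (C3), the chain of some edge omits $f$, and by (5) its ends have opposite values. Since the cycle is odd, another edge has equal values at its ends, and by (5) these are $\frac12$. Thus:

**(C4)** For $f\in O_a$, the function $i\mapsto x^a_i(f)$ takes both values $\pm\frac12$ on $S_a$. It equals $\frac12$ at both ends of some edge of $K[S_a]$.

*Step 1: $O_a=O_b$.* Suppose that $f\in O_a\setminus O_b$. On $S_a$ we have $x_i^a(f)+y(f)=x_i^b(f)\in\{0,1\}$, so (C4) forces $y(f)=\frac12$.

Take the edge $ij$ given by (C4). Then $x_i^b(f)=x_j^b(f)=1$. By Lemma B(ii), $f$ separates both $i$ and $j$ from $c^b$, so $i$ and $j$ lie in the same class. But $x_i^a(f)+x_j^a(f)=1$, so $f\in P_{ij}$ and $f$ separates them. This contradiction gives $O_a\subseteq O_b$, and symmetry gives equality. Call the common set $O$.

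*Step 2: $O=\emptyset$.* For $f\in O$, (C4) and $x_i^b(f)=\pm\frac12$ force $y(f)=0$. So there is a link $f\notin O$ with $y(f)\ne0$.

By (5), one end $i$ of any edge of $K[S_a]$ has $x_i^a(f)=0$. Then $y(f)=x_i^b(f)\in\{0,1\}$, so $y(f)=1$. Equation (9) and Lemma B(i) now give

$$x_i^a(f)=0,\quad x_i^b(f)=1\quad\text{for all }i\in S_a,\qquad x_k^a(f)=1\quad\text{for all }k\in S_b.$$

Suppose that $O\ne\emptyset$. Take $i\in S_a$ and a triangle of $K_b$ containing it. Its other two vertices belong to $S_b$, because every edge of $K_b$ has an end there. By Lemma B(i), for one of them, say $k$, the chain $P_{ik}$ contains a link $g\in O$.

The edge $ik$ belongs to both $K_a$ and $K_b$, so (5) gives $x_i^b(g)=x_k^a(g)=\frac12$. Apply Lemma B(ii) to $i$ in $K_b$ and to $k$ in $K_a$. It shows that $f$ separates both $i$ and $k$ from the ends of $g$. But $x_i^a(f)+x_k^a(f)=1$, so $f$ also separates $i$ from $k$. This is impossible with two classes.

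*Step 3: the fit is genuine.* Put $T_a=c^a$. By Lemma B(iii) and (iv), we can choose the sign of each $s_a$ so that

$$w_j^a=\rho_{jT_a}\qquad\text{for all } j\in S.$$

In particular, $s_a$ is real. It remains to prove that $\psi_{ab}=\rho_{T_aT_b}$.

Extend $G$ by a new vertex $u$ whose only parent is $T_b$, keeping the model generic. With $\gamma=\rho_{uT_b}\ne0$, we have $\rho_{uv}=\gamma\rho_{T_bv}$ for every old vertex $v$. By (8), $\rho_{ui}=\gamma\psi_{ab}w_i^a$ for $i\in S_a$. We can therefore add $u$ to $K_a$, join it to all of $S_a$, and set $w_u^a=\gamma\psi_{ab}$.

The new vertex lies in a triangle, so Lemma B(iv) yields

$$\gamma\psi_{ab}=\rho_{uT_a}=\gamma\rho_{T_aT_b}.$$

Multiplying each standardized $T_a$ by $s_a$ now gives $\operatorname{Cov}(T)=\Phi$ and $\operatorname{Cov}(X_S,T)=\Lambda\Phi$.

*Uniqueness.* A triangle $ijk$ of $K_a$ gives $(w_i^a)^2=\rho_{ij}\rho_{ik}/\rho_{jk}$. By connectivity, (8) then determines $w^a$ up to one sign, and hence also $\psi_{ab}$. With factors of unit variance, these determine $\Lambda\Phi$ and the invertible matrix $\Phi$, and so $\Lambda$. Once the signs are fixed, all these expressions are continuous near $\Sigma_S$.

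*Necessity.* Suppose that $K[S_a]$ is bipartite, and colour it with 1 and 2. The set $S_a$ is non-empty because the pattern is covered. Take hidden variables $L_1,\dots,L_m$ forming a complete DAG, and a parentless $Q$. For $p=1,2$, let $U_p$ be a child of $L_a$ and $Q$, with coefficients $\alpha_p$ and $\gamma_p$.

Make each $i\in S_a$ of colour $p$ a child of $U_p$ with coefficient $\mu_i$, and set $\lambda_{ia}=\mu_i\alpha_p$. Make every other measure $j$ a child of those $L_b$, $b\ne a$, for which $F_b$ is one of its parents. Use these coefficients as its loadings, with $\lambda_{ja}=0$. Let $\Phi$ agree with $\operatorname{Cov}(L)$, except that

$$\phi_{aa}=\sigma_{L_aL_a}+\frac{\gamma_1\gamma_2\,\omega_Q}{\alpha_1\alpha_2}.$$

This matrix is positive definite.

An edge $ij$ inside $S_a$ has both colours, so

$$\sigma_{ij}=\mu_i\mu_j\left(\alpha_1\alpha_2\sigma_{L_aL_a}+\gamma_1\gamma_2\omega_Q\right)=\lambda_{ia}\lambda_{ja}\phi_{aa}.$$

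On the other edges of $K$, equation (2) does not involve $\phi_{aa}$ and holds by construction. We therefore have a fit. For $i\in S_a$, the coefficient $\alpha_1$ has odd exponent in $\lambda_{ia}^2\phi_{aa}$, and it is not a variance. So (7) fails for every $T$. $\square$

**Theorem 3** *A proper genuine fit of a covered pattern has the causal consequences (a)–(c) of Section 2.2.*

**Proof:** (a) The joint covariance matrix of $(X_S,T)$ is that of the fitted model. By genericity, a partial correlation that vanishes does so for all parameter values. In a linear DAG model this is equivalent to d-separation (Spirtes et al., 2000; Sullivant, 2008, Propositions 2.7 and 2.9).

(b) Let $u,c,v$ be distinct vertices with $\rho_{uv}=\rho_{uc}\rho_{cv}\neq0$. Lemma A(ii) gives $P_{uv}=P_{uc}+P_{cv}$. As chains are paths, $P_{uc}$ is an initial part of $P_{uv}$ and $P_{cv}$ is the remainder. One of the two is directed away from $c$. So $u$ or $v$ is an unconfounded effect of $c$.

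The correlations used below are non-zero because the pattern is covered. For an edge $ij$ of $K[S_a]$, apply the observation to $(i,T_a,j)$. It shows that $i$ and $j$ are not both exceptional.

Next suppose that $i\in S_a$ and $j\in S_b$ are exceptional, with $a\ne b$. Apply the observation to $(i,T_a,T_b)$ and to $(j,T_b,T_a)$. Each of $T_a,T_b$ is then an effect of the other, which contradicts acyclicity.

(c) By (a), every trek between $i$ and $T_b$ contains $T_a$, and every trek between $T_a$ and $j$ contains $T_b$.

Take a collider-free path from $i$ to $T_b$. Its part from $i$ to $T_a$ avoids $T_b$. A directed path from $i$ to $j$ would also avoid $T_b$, by hypothesis. Together they would form a trek between $T_a$ and $j$ avoiding $T_b$, which is impossible. So $i$ is not an ancestor of $j$, and by symmetry $j$ is not an ancestor of $i$.

Finally, suppose that every collider-free path between $i$ and $j$ meets $\{T_a,T_b\}$. By (b) and symmetry, we may assume that $j$ is an unconfounded effect of $T_b$. If such a path contains $T_a$, its part from $T_a$ to $j$ contains $T_b$. So every such path contains $T_b$, and is directed from there to $j$.

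Thus $T_b$ is a $j$-choke point of the pair $i,j$, and (C1) and (C2) give $\rho_{ij}=\rho_{iT_b}\rho_{T_bj}$. This says that $\Theta_{ij}=0$. If $\Theta_{ij}\neq0$, some collider-free path therefore avoids both latents. Its source is neither $i$ nor $j$, and is the required common cause. $\square$
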